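# A Gram–Schmidt Proof of the Convergence Guarantees for Black-Box Flexibility Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flexibility analysis asks whether a system can be kept feasible, by adjusting its controls, for every value of its uncertain parameters. Kudva, Tang and Paulson showed that their BoFlex algorithm answers this question correctly, with high probability, after finitely many noisy simulations, and they bounded its rate of convergence. We give a short proof of both results, including the kernel confidence bound that the original argument imports. Each measurement is represented by a vector in a Hilbert space. Bessel's inequality and a one-dimensional Gaussian integral then give correctness, and a Gram determinant gives the rate. The assumptions and constants are unchanged. The rate bound holds for every noise realization and involves the information gain of only one measurement per iteration.

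*Key words:* Flexibility analysis, Robust Bayesian optimization, Gaussian process regression, Confidence bounds

## 1. Introduction

A process design must tolerate parameters that are unknown when the design is fixed. The flexibility test [1] expresses this requirement as a max-min-max problem. For constraints available only through an expensive simulator, Kudva, Tang and Paulson [2] proposed BoFlex. It combines the alternating confidence bounds of robust Bayesian optimization [3, 4] with a multi-output Gaussian process (GP) model [5]. A related stopping rule, which detects infeasibility in single-level problems, appears in [6].

The main results of [2] are a bound on the gap between the upper and lower estimates of the test value (Theorem 1) and finite termination with a correct answer (Theorem 2). Their proof takes a uniform confidence bound from [7], adapts the cumulative regret analysis of [8] to bound the gap, and treats termination by a separate argument with two cases.

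Most of the difficulty lies in the imported confidence bound. Its finite-dimensional form [9] was extended to kernels by mixing over infinite-dimensional Gaussian objects [10, 11], and later by truncation and a limit [12]. Likelihood ratios offer a more direct route [13, 14, 15]. The closest work to ours is that of Flynn and Reeb [14], who integrate against an adaptive family of multivariate Gaussians, rearrange the result into an ellipsoid in function space, and maximize over that ellipsoid. Kirschner et al. [15] obtain the ellipsoid quickly from prior and posterior densities in finite dimensions, and remark that it extends to kernels.

In this paper, we derive the whole analysis from one sequence of vectors, whose Gram matrix is the regularized kernel matrix. In the Gram–Schmidt process for this sequence, the coefficients of one fixed vector control the prediction error, and the lengths control the number of iterations. No multivariate Gaussian integral, covariance operator or cumulative regret bound is needed.

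The individual devices have earlier sources. Treating noise as extra Hilbert space coordinates is standard [16, Section 3.4]. Our use of Bessel's inequality combines the hypercircle inequality of Golomb and Weinberger [17] (see [18] for noisy data) with an identity of Zhdanov and Kalnishkan [19], although we need neither as a cited result. The supermartingale is a mixture in the sense of Robbins [20], written one factor at a time as in [15], and it yields the tail bound of [14]. Pairing a pathwise inequality with a scalar supermartingale is also an established strategy; see [21]. Counting steps by determinant growth is familiar from work on the eluder dimension [22, 23]. Our contribution is to obtain all the required steps from a single elementary construction.

Section 2 states the problem and Section 3 collects background. Section 4 presents the algorithm and the results, and Section 5 concludes. All proofs are in Section 6.

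## 2. Problem Formulation

Let $\Theta$ be the set of uncertain parameters, $\mathcal Z$ the set of controls, and $\mathcal J=\{1,\dots,q\}$ the set of constraint indices. The system is *flexible* if

$$\chi=\max_{\theta\in\Theta}\min_{z\in\mathcal Z}\max_{j\in\mathcal J}f_j(\theta,z) \tag{1}$$

satisfies $\chi\le0$. As in [2, 5], we regard the constraints as a single function $h(\theta,z,j)=f_j(\theta,z)$ on $\mathcal A=\Theta\times\mathcal Z\times\mathcal J$.

The $t$-th simulation, at $x_t=(\theta_t,z_t)$, returns noisy values of all $q$ constraints. We number these scalar measurements consecutively:

$$a_{(t-1)q+j}=(x_t,j),\qquad y_i=h(a_i)+\varepsilon_i .$$

The task is to decide from them whether $\chi\le0$.

## 3. Background

### 3.1. Gaussian Processes

Fix a positive semidefinite kernel $k$ on $\mathcal A$ and a parameter $\lambda>0$. Write $\mathbf K_n=[k(a_i,a_{i'})]_{i,i'\le n}$ and $\mathbf k_n(a)=[k(a,a_i)]_{i\le n}$. After $n$ scalar measurements, the GP mean and variance are

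$$m_n(a)=\mathbf k_n(a)^\top(\mathbf K_n+\lambda\mathbf I)^{-1}(y_1,\dots,y_n)^\top, \tag{2a}$$

$$s_n^2(a)=k(a,a)-\mathbf k_n(a)^\top(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf k_n(a), \tag{2b}$$

with $m_0=0$ and $s_0^2(a)=k(a,a)$. After $t$ simulations, the mean is $\mu_t=m_{tq}$ and the standard deviation is $\sigma_t=s_{tq}$.

The information gain of $a_1,\dots,a_n$ is

$$\Gamma_n=\tfrac12\ln\det(\mathbf I+\lambda^{-1}\mathbf K_n).$$

The maximum information gain $\gamma_n$ is the supremum of this expression over all lists of at most $n$ points of $\mathcal A$. Lists may repeat points, as is implicit in the use of $\Gamma_n\le\gamma_n$ in [2].

### 3.2. Three Classical Facts

**Bessel's inequality.** If $g_1,\dots,g_n$ are nonzero orthogonal vectors in a Hilbert space, then $\sum_i\langle w,g_i\rangle^2/\|g_i\|^2\le\|w\|^2$ for every $w$.

**Gram's formula.** For any vectors $v_1,\dots,v_n$,

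$$\det[\langle v_i,v_{i'}\rangle]_{i,i'\le n}=\prod_{i=1}^n\operatorname{dist}^2\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big).$$

**Ville's inequality** [24]. A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P[\exists n: M_n\ge1/\delta]\le\delta$. This is Markov's inequality for the process stopped on first reaching $1/\delta$.

## 4. Analysis of BoFlex

### 4.1. The Algorithm

Given $B,R\ge0$ and $\delta\in(0,1)$, define

$$\beta_t^{1/2}=B+R\lambda^{-1/2}\sqrt{2\gamma_{tq}+2\ln(1/\delta)}, \tag{3}$$

and let $u_t=\mu_t+\beta_t^{1/2}\sigma_t$ and $l_t=\mu_t-\beta_t^{1/2}\sigma_t$.

**Algorithm 1** (BoFlex [2]). For $t=0,1,2,\dots$:

1. Compute $\hat\chi_t^U=\max_\theta\min_z\max_j u_t(\theta,z,j)$ and $\hat\chi_t^L=\max_\theta\min_z\max_j l_t(\theta,z,j)$.
2. If $\hat\chi_t^U\le0$, answer "flexible" and stop. If $\hat\chi_t^L>0$, answer "not flexible" and stop.
3. Choose $\theta_{t+1}\in\operatorname{argmax}_\theta\min_z\max_j u_t(\theta,z,j)$.
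4. Choose $z_{t+1}\in\operatorname{argmin}_z\max_j l_t(\theta_{t+1},z,j)$.
5. Simulate at $x_{t+1}=(\theta_{t+1},z_{t+1})$ and update the model.

As in [2], the extrema are taken to be attained, and all functions and choices to be measurable. For the analysis we let the sampling continue after an answer is given, so that every quantity is defined for all $t$.

### 4.2. Theoretical Results

We work under the three assumptions of [2].

**Assumption 1.** *The function $h$ lies in the reproducing kernel Hilbert space $\mathcal H_k$, and $\|h\|\le B$.*

**Assumption 2.** *For every $a\in\mathcal A$, $k(a,a)\le1$.*

**Assumption 3.** *There is a filtration $(\mathcal F_i)$ such that $a_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and*

$$\mathbb E[e^{\tau\varepsilon_i}\mid\mathcal F_{i-1}]\le e^{\tau^2R^2/2}\qquad\text{for all }\tau\in\mathbb R .$$

Assumption 3 concerns the sequence of all scalar measurements, as it does when [2] applies the single-output bound of [7]. The kernel may couple the $q$ constraints arbitrarily.

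The first result is the confidence bound, with the radius found in [14].

**Lemma 1.** *Under Assumptions 1 and 3, with probability at least $1-\delta$, for all $n\ge0$ and $a\in\mathcal A$,*

$$\big(h(a)-m_n(a)\big)^2\le s_n^2(a)\Big(B^2+\frac{2R^2}{\lambda}\big(\Gamma_n+\ln(1/\delta)\big)\Big). \tag{4}$$

Taking $n=tq$ and using $\sqrt{x+y}\le\sqrt x+\sqrt y$ recovers [2, Lemma 1]. In particular, $l_t\le h\le u_t$ for all $t$ on this event.

Next, define the gaps $G_{t+1}=\hat\chi_t^U-\hat\chi_t^L\ge0$ and their minimum $G_T^\star=\min_{1\le t\le T}G_t$. Set $C_1=8/\ln(1+\lambda^{-1})$.

**Theorem 1.** *Under Assumption 2, for every $T\ge1$ and every realization of the measurements,*

$$(G_T^\star)^2\le\frac{C_1\beta_T\gamma_T}{T}. \tag{5}$$

*In particular, for $\epsilon>0$, we have $G_T^\star\le\epsilon$ whenever $T/(\beta_T\gamma_{Tq})\ge C_1/\epsilon^2$.*

The last assertion is [2, Theorem 1], where it is stated with probability $1-\delta$. It follows from (5) because $\gamma_T\le\gamma_{Tq}$.

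**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $|\chi|=\eta>0$ and $\gamma_{Tq}/\sqrt T\to0$. Then some integer $T$ satisfies*

$$T>C_1\beta_T\gamma_T/\eta^2. \tag{6}$$

*For any such $T$, with probability at least $1-\delta$, BoFlex stops with the correct answer after fewer than $T$ simulations.*

This is [2, Theorem 2] with an explicit budget.

### 4.3. Comparison with Earlier Proofs

We know of no other published proof of these two theorems. The simplest complete argument that we can assemble from the literature is [2, Section 8], with the confidence bound supplied by [14]. The table compares it with ours.

| Step | Argument from [2] and [14] | Section 6 |
|---|---|---|
| Noise tail bound | Adaptive mixture theorem and an $n$-dimensional Gaussian integral | Convolution of two scalar Gaussians |
| Pointwise error | An operator ellipsoid in $\mathcal H_k$, maximization over it, and cancellation of quadratic forms | Bessel's inequality |
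| Gap bound | Averaging, Cauchy–Schwarz, a logarithmic inequality and a chain rule for information | Gram's formula and Bernoulli's inequality |
| Termination | A second summation argument, in two cases | An interval containing $0$ and $\chi$ has length at least $\eta$ |

Our argument also avoids identity (30) of [2], which fails when the kernel couples the constraints. For $T=1$, $q=2$, $k\equiv1$ and $\lambda=1$, its two sides are $\frac12\ln3$ and $\frac12\ln4$. The proofs below show that the theorems of [2] are unaffected.

## 5. Conclusions

Both guarantees for BoFlex follow from the geometry of the measurement vectors. Probability is used once, to bound a scalar sum that does not depend on the test point. Uniformity over the domain therefore requires no further argument. The rate at which the gap closes is deterministic, and finite termination is a direct consequence of it.

## 6. Proofs

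### 6.1. Proof of Lemma 1

Work in the orthogonal sum $\mathcal H_k\oplus\ell^2$. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and write $k_a=k(a,\cdot)$. Define

$$v_i=k_{a_i}+\lambda^{1/2}e_i,\qquad w_N=h+\lambda^{-1/2}\sum_{i\le N}\varepsilon_ie_i .$$

Let $P_n$ be the orthogonal projection onto $V_n=\operatorname{span}(v_1,\dots,v_n)$, and put $r_n(a)=k_a-P_nk_a$.

**Lemma 2.** *For $a\in\mathcal A$, $N\ge n$ and $i>n$,*

$$\|r_n(a)\|=s_n(a),\qquad\langle w_N,r_n(a)\rangle=h(a)-m_n(a), \tag{7}$$

$$v_i-P_nv_i=r_n(a_i)+\lambda^{1/2}e_i,\qquad\operatorname{dist}^2(v_i,V_n)=\lambda+s_n^2(a_i). \tag{8}$$

*Proof.* The Gram matrix of $v_1,\dots,v_n$ is $\mathbf K_n+\lambda\mathbf I$, and $\langle k_a,v_p\rangle=k(a,a_p)$. Hence

$$r_n(a)=k_a-\sum_{p\le n}\alpha_pv_p,\qquad \alpha=(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf k_n(a).$$

Pairing with $k_a$ gives $\|r_n(a)\|^2=s_n^2(a)$. Pairing with $w_N$ gives the rest of (7), since $\langle w_N,k_a\rangle=h(a)$ and $\langle w_N,v_p\rangle=y_p$. Finally, (8) holds because $e_i$ is orthogonal to both $\mathcal H_k$ and $V_n$. □

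*Proof.* [Lemma 1] Define the $\mathcal F_{i-1}$-measurable quantities

$$b_i=h(a_i)-m_{i-1}(a_i),\qquad c_i=1+\lambda^{-1}s_{i-1}^2(a_i).$$

By Lemma 2, the Gram–Schmidt vectors $g_i=v_i-P_{i-1}v_i$ satisfy $\|g_i\|^2=\lambda c_i$ and $\langle w_n,g_i\rangle=\varepsilon_i+b_i$ for $i\le n$. Gram's formula gives $c_1\cdots c_n=e^{2\Gamma_n}$.

The vectors $g_1,\dots,g_n,r_n(a)$ are orthogonal. If $s_n(a)>0$, Bessel's inequality for $w_n$ gives

$$\sum_{i\le n}\frac{(\varepsilon_i+b_i)^2}{\lambda c_i}+\frac{(h(a)-m_n(a))^2}{s_n^2(a)}\le B^2+\frac1\lambda\sum_{i\le n}\varepsilon_i^2 .$$

Equivalently,

$$(h(a)-m_n(a))^2\le s_n^2(a)\Big(B^2+\frac{S_n}{\lambda}\Big),\qquad S_n=\sum_{i\le n}\Big(\varepsilon_i^2-\frac{(\varepsilon_i+b_i)^2}{c_i}\Big). \tag{9}$$

If $s_n(a)=0$, both sides of this inequality vanish by (7). It remains to show that, with probability at least $1-\delta$,

$$S_n\le2R^2\big(\Gamma_n+\ln(1/\delta)\big)\quad\text{for all }n. \tag{10}$$

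If $R=0$, the noise vanishes almost surely and $S_n\le0$. So let $R>0$.

For $b\in\mathbb R$ and $c\ge1$, let $\xi\sim\mathcal N(-b,(c-1)R^2)$. Convolving this law with $\mathcal N(0,R^2)$ gives $\mathcal N(-b,cR^2)$. In terms of densities,

$$\mathbb E_\xi\, e^{-(x-\xi)^2/(2R^2)}=c^{-1/2}e^{-(x+b)^2/(2cR^2)}\qquad(x\in\mathbb R).$$

Multiplying by $e^{x^2/(2R^2)}$ yields

$$\mathbb E_\xi\exp\Big(\frac{\xi x}{R^2}-\frac{\xi^2}{2R^2}\Big)=c^{-1/2}\exp\Big(\frac{x^2-(x+b)^2/c}{2R^2}\Big). \tag{11}$$

Take $(b,c)=(b_i,c_i)$ and integrate $x$ against the conditional law of $\varepsilon_i$ given $\mathcal F_{i-1}$. For each fixed $\xi$, the exponential on the left has integral at most $1$, by Assumption 3 with $\tau=\xi/R^2$. (Almost surely, the conditional law satisfies that assumption for all rational $\tau$, and hence for all $\tau$ by Fatou's lemma.) By Tonelli's theorem, the right side of (11) at $x=\varepsilon_i$ has conditional mean at most $1$.

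The product of these right sides over $i\le n$ is

$$M_n=\exp\Big(\frac{S_n}{2R^2}-\Gamma_n\Big).$$

It is therefore a nonnegative supermartingale with $M_0=1$, and Ville's inequality gives (10). □

### 6.2. Proof of Theorem 1

*Proof.* [Theorem 1] Let $0\le t<T$. Steps 3 and 4 of the algorithm give, respectively,

$$\hat\chi_t^U=\min_z\max_ju_t(\theta_{t+1},z,j)\le\max_ju_t(x_{t+1},j),$$

$$\hat\chi_t^L\ge\min_z\max_jl_t(\theta_{t+1},z,j)=\max_jl_t(x_{t+1},j).$$

Let $j_t$ maximize $u_t(x_{t+1},\cdot)$. Subtracting, and using $\beta_t\le\beta_T$, we obtain

$$G_T^\star\le G_{t+1}\le(u_t-l_t)(x_{t+1},j_t)\le2\beta_T^{1/2}\sigma_t(x_{t+1},j_t).$$

If $\beta_T=0$, this proves (5). Otherwise put $\kappa=(G_T^\star)^2/(4\beta_T)$. Then $0\le\kappa\le\sigma_t^2(x_{t+1},j_t)\le1$, by (2b) and Assumption 2.

From each iteration $t<T$, keep only the vector $v_{tq+j_t}$. By (8), which involves neither $h$ nor the noise, its squared distance from $V_{tq}$ is at least $\lambda+\kappa$. The space $V_{tq}$ contains all vectors kept earlier. By Gram's formula, the $T$ kept vectors thus have Gram determinant at least $(\lambda+\kappa)^T$.

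Their Gram matrix is $\lambda\mathbf I$ plus the kernel matrix of $T$ points, so this determinant is at most $\lambda^Te^{2\gamma_T}$. Bernoulli's inequality for the exponent $\kappa\in[0,1]$ now gives

$$(1+\lambda^{-1})^{\kappa T}\le(1+\kappa\lambda^{-1})^T\le e^{2\gamma_T}.$$

Taking logarithms yields (5). □

### 6.3. Proof of Theorem 2

*Proof.* [Theorem 2] By (3), $\beta_T\gamma_T=O(\gamma_{Tq}+\gamma_{Tq}^2)=o(T)$, so some $T$ satisfies (6). For any such $T$, Theorem 1 provides a $t<T$ with $\hat\chi_t^U-\hat\chi_t^L<\eta$.

On the event of Lemma 1, $h$ lies between the lower and upper confidence bounds at every iteration. Maxima and minima preserve order, so $\chi$ always lies between its two estimates. Any answer given is therefore correct. At iteration $t$, the interval $[\hat\chi_t^L,\hat\chi_t^U]$ contains $\chi$ and is shorter than $|\chi|$, so it excludes $0$. Hence BoFlex has stopped by iteration $t$, having used at most $t<T$ simulations. □
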